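# A Short Proof of the Statistical Rates for Consistency Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency models replace the many denoising steps of a diffusion model by one learned map. Dou, Chen, Wang and Yang stated Wasserstein estimation rates for these models, trained either by distillation or in isolation. We give a short and elementary proof. The distillation loss has minimum exactly zero, so the error is governed by a single observable quantity, which measures how far the ODE solver is from transporting the noised empirical distributions. Jensen's inequality then produces a solver for which this quantity is small. The only statistical result we quote is the convergence rate of an empirical measure.

## 1 Introduction

A diffusion model generates data by reversing a noising process, and each reverse step costs one evaluation of a score network [SSK+21]. A consistency model [SDCS23] learns the composition of these steps. It can be distilled from a score estimator or trained in isolation.

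Dou, Chen, Wang and Yang [DCWY24] cast both methods as Wasserstein minimization problems and bounded the resulting estimation error. Their distillation proof compares the learned model with a baseline through a four-term decomposition. It imports a neural network estimation theorem [CHZW23] and a Girsanov analysis [CCL+22], and converts KL divergence into Wasserstein distance through tail estimates. This suggests a question:

> *Do these rates follow from elementary properties of the Wasserstein distance?*

We show that they do, using none of the lemmas of [DCWY24].

- We prove the distillation bound (Theorem 4.1) with no restriction on the time grid. The inequality needs only Lemmas 5.2 and 5.3, each a few lines long. For our estimator, two of its five terms can be deleted.
- We obtain the score estimation rate from one integration by parts and a kernel density estimate. Under the step conditions used in the original proof, we also cover every accurate Lipschitz score estimator, including neural networks.
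- We derive the isolation bound (Theorem 4.2) from the same reduction. Here we need a mild condition on the noise schedule, which the original proof uses tacitly and every monotone schedule satisfies.

The new route also avoids two gaps in the original. Its Lemma B.1 applies a Girsanov bound for diffusions to a deterministic flow. Its Lemma B.4 asserts $W_1\lesssim\sqrt d\,\mathrm{TV}$ under Gaussian tails, which fails when a mass $\delta$ is moved a distance of order $\sqrt{\log(1/\delta)}$.

### 1.1 Related Work

The setting and the form of both bounds are due to [DCWY24]. We know of no other proof of them.

**Theory of One-Step Models.** Telescoping a consistency loss is standard [SDCS23, LCF23, LHW24, CZOS25], and [DCWY24] do it too. The step-averaged score below is the average velocity of MeanFlow [GDB+25], taken over one solver step. Finite-sample bounds for other one-step objectives appear in [Yak26, WWZ26]. Our isolation argument follows the one-step density ratio method of [LWCC23, LHC25].

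**Theory of Score Estimation.** The squared error rate $n^{-2/(d+4)}$ for Lipschitz scores was established, up to logarithms, in [WWY24]. Our derivation combines three known devices: Hyvärinen's integration by parts [Hyv05], minimum distance estimation [Yat85], and a variance bound for smoothed empirical measures as in [GGNP20].

**Notation:** The data $x^1,\dots,x^n\in\mathbb R^d$ are i.i.d. with law $p=p_{\rm data}$, and $\mu$ is their empirical measure. We write $\gamma=\mathcal N(0,I)$, and $Z\sim\gamma$ always denotes independent noise. The image of a law $\rho$ under $F$ is $F_\sharp\rho$, and laws are identified with their densities. For a signed measure $\xi$, put $\|\xi\|_w=\int w\,\mathrm d|\xi|$ with $w(x)=1+|x|^2$. Constants in $\lesssim$ depend only on the tail parameters of $p$. As in [DCWY24], the constants inside the rates $r_n$ and $\varepsilon_{\rm score}$ may also depend on $d$ and $L$.

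## 2 Preliminaries on Diffusion Models

Given a noise schedule $\beta$, set
$$m(t)=\exp\Big(-\tfrac12\int_0^t\beta\Big),\qquad \sigma(t)^2=1-m(t)^2 .$$
For $X\sim\rho$, let $\rho_t$ be the law of $m(t)X+\sigma(t)Z$. Then $\gamma_t=\gamma$, and adding the same noise to both sides of a coupling gives
$$W_1(\rho_t,\rho'_t)\le m(t)\,W_1(\rho,\rho').\tag{1}$$
The probability flow of $\rho$ is the ODE
$$\dot y_t=-\tfrac{\beta(t)}2\big(y_t+\nabla\log\rho_t(y_t)\big).\tag{2}$$
The curve $\rho_t$ solves the continuity equation for this field. When the field is Lipschitz with linear growth, uniformly in $t$, its flow from time $t$ to time $t'$ is therefore a Lipschitz map carrying $\rho_t$ to $\rho_{t'}$ [SSK+21; AGS08, §8.1].

## 3 Training Objectives of Consistency Models

Let $N=N'M$, $\Delta t=(T-\varepsilon)/N$, $t_i=\varepsilon+i\Delta t$ and $\tau_k=t_{kM}$. A score estimator $s$ defines Euler steps $g_i$ and blocks $G_k$ of $M$ steps:
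$$g_i(x)=x+a_i\big(x+s(x,t_i)\big),\qquad a_i=\tfrac12\beta(t_i)\Delta t,\qquad G_k=g_{(k-1)M+1}\circ\cdots\circ g_{kM}.$$
Only the maps $f_k=f(\cdot,\tau_k)$ of a consistency model enter its loss. We thus let $\mathrm{Lip}(R)$ be the set of lists $f=(f_0,\dots,f_{N'})$ of $R$-Lipschitz maps with $f_0=\mathrm{id}$. In particular $R\ge1$. The baseline solver is $f_k^*=G_1\circ\cdots\circ G_k$.

**Distillation Method.** One minimizes over $\mathrm{Lip}(R)$ the loss
$$\mathcal L_{\rm CD}(f)=\sum_{k=1}^{N'}W_1\big((f_k)_\sharp\mu_{\tau_k},\,(f_{k-1}\circ G_k)_\sharp\mu_{\tau_k}\big).$$

**Isolation Method.** One minimizes over $\mathrm{Lip}(R)$ the loss
$$\mathcal L_{\rm CT}(f)=\sum_{k=1}^{N'}W_1\big((f_k)_\sharp\mu_{\tau_k},\,(f_{k-1})_\sharp\mu_{\tau_{k-1}}\big).$$
In this case the baseline uses the empirical score $s(\cdot,t)=\nabla\log\mu_t$.

**Step-Averaged Scores.** Let $\Psi_i^\rho$ be the flow of (2) from $t_i$ to $t_{i-1}$, and define
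$$\bar s^\rho(x,t_i)=\frac{\Psi_i^\rho(x)-x}{a_i}-x .$$
This replaces the velocity at $t_i$ by its average over the step. The Euler step for $\bar s^\rho$ is exactly $\Psi_i^\rho$.

## 4 Statistical Rates for Distillation and Isolation

**Consistency Distillation.** We work under the assumptions of [DCWY24].

**Assumption 4.1** (Gaussian tail). The density $p$ is $C^2$, and $\mathbb P_{X\sim p}(|X|\ge r)\le\mathbb P(\alpha_1+\alpha_2|Z|\ge r)$ for all $r>\alpha_1$.

**Assumption 4.2** (Lipschitz score). For every $t\in[0,T]$, $\nabla\log p_t$ is $L$-Lipschitz.

**Assumption 4.3** (Lipschitz baseline). $f^*\in\mathrm{Lip}(R)$.

**Assumption 4.4** (Bounded schedule). $0<\underline\beta\le\beta(t)\le\overline\beta$ on $[0,T]$.

The original states the last assumption on $[\varepsilon,T]$ but uses it on $[0,T]$. It also includes an upper bound on $\overline\beta$ in terms of $n$, which we do not need.

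Let $\mathcal P$ be the class of laws satisfying Assumptions 4.1 and 4.2 with the given constants. For $\rho\in\mathcal P$, $t\in[0,T]$ and each fixed $j\ge1$,
$$\Big(\int|x|^j\,\mathrm d\rho_t\Big)^{1/j}\lesssim\sqrt d,\qquad |\nabla\log\rho_t(x)|\le L\int|x-y|\,\mathrm d\rho_t(y)\lesssim L\big(|x|+\sqrt d\big).\tag{3}$$
The first bound uses only the tail condition. The second holds because a score has mean zero.

We quote one statistical result [FG15, Theorem 1]. The empirical measure $\hat\rho$ of $n$ independent draws from $\rho$ satisfies
$$\mathbb E\,W_1(\hat\rho,\rho)\le C_d\Big(\int|x|^3\mathrm d\rho\Big)^{1/3}\times\begin{cases}n^{-1/d},&d\ge3,\\ n^{-1/2}\log(1+n),&d=2,\\ n^{-1/2},&d=1.\end{cases}$$
Let $r_n$ be the right side with the moment replaced by its bound in (3). Thus $r_n$ applies to every $p_t$, and $r_n=O(n^{-1/d})$ for $d\ge3$.

Some statements require the solver's Riemann sums for $\beta$ to be accurate:
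$$\sum_{i=1}^N|a_i-b_i|\le\frac{\overline\beta T}{\sqrt M},\qquad\text{where } b_i=\tfrac12\int_{t_{i-1}}^{t_i}\beta .\tag{S}$$
Every monotone schedule satisfies (S), since the sum is then at most $\overline\beta\Delta t/2$.

**Theorem 4.1** (Main Theorem 1: Distillation). *Under Assumptions 4.1, 4.2 and 4.4, there is a score estimator $s$, computed from the sample, with the following property. If Assumption 4.3 holds for $s$, then every minimizer $\hat f$ of $\mathcal L_{\rm CD}$ satisfies*
$$\mathbb E\,W_1\big((\hat f_{N'})_\sharp\gamma,p\big)\lesssim\sqrt d\,Re^{-\underline\beta T/2}+\frac{R\overline\beta dLT}{\sqrt M}+RN'r_n+R\overline\beta\sqrt d\,\varepsilon_{\rm score}\sqrt{\frac{TN'}{\varepsilon}}+\sqrt{d\overline\beta\varepsilon},\tag{4}$$
*where $\varepsilon_{\rm score}=O(n^{-1/(d+4)})$. More precisely, one can fit a law $q\in\mathcal P$ to the sample such that*
$$\mathbb E\sup_{t\le T}\|\nabla\log q_t-\nabla\log p_t\|_{L^2(p_t)}^2\le\varepsilon_{\rm score}^2\tag{5}$$
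*and, subject to Assumption 4.3 in each case:*

*(a) For all parameter values, (4) holds for $s=\bar s^q$, even without its second and fourth terms.*

*(b) Suppose that (S) holds, $\varepsilon\le1$, $T\le N'$, and $\overline\beta(1+\Lambda)\le2$ for some $\Lambda\ge L$. Then (4) holds for $s=\nabla\log q_t$ itself. It also holds, with any value of $\varepsilon_{\rm score}$, for every estimator that is $\Lambda$-Lipschitz in $x$ and satisfies*
$$\mathbb E\,\frac1N\sum_{i=1}^N\|s(\cdot,t_i)-\nabla\log p_{t_i}\|_{L^2(p_{t_i})}^2\le\frac{\varepsilon_{\rm score}^2}{\varepsilon}.\tag{6}$$

**Remark 4.1.** Part (a) implies Theorem 4.1 of [DCWY24], where $\varepsilon_{\rm score}=O(n^{-1/(d+5)})$. It uses the freedom to choose the estimator: the solver receives the step average of the fitted score, while (5) measures that score before averaging. Part (b) shows that averaging is unnecessary in the range treated by the original proof. That proof assumes $N'\gg T$ and $\overline\beta(1+L_{\rm score})<2$ in its Appendices C.4 and C.5, and it does not distinguish $a_i$ from $b_i$.

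**Remark 4.2.** For $d\ge3$, take $\underline\beta T\ge\frac2d\log n$ and $\overline\beta\varepsilon\le n^{-2/d}$. Part (a) then gives the rate $O(RN'n^{-1/d})$, compared with $\widetilde O(n^{-1/(2d+10)})$ for fixed $R$ in [DCWY24].

**Remark 4.3.** The proof works with any subclass of $\mathcal P$ that contains $p$. If the exact flow maps of $p$ from $\tau_k$ to $\varepsilon$ are $R$-Lipschitz, we may fit $q$ among laws with that property. Assumption 4.3 then holds automatically in (a).

**Remark 4.4.** The original writes $n^{-1/d}$ for the rate of the empirical measure in every dimension. That rate is false for $d\le2$, so we write $r_n$ in both theorems. The printed distillation bound still follows for $d\le2$ whenever $\sqrt{N'}\le\overline\beta n^{1/3}$, because its score term then absorbs $RN'r_n$.

**Consistency Isolation.** Here Assumptions 4.1 and 4.2 are replaced by the following one, and $R_0$ serves as the tail parameter.

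**Assumption 4.5** (Bounded support). The law $p$ is supported in $\{|x|\le R_0\}$.

**Theorem 4.2** (Main Theorem 2: Isolation). *Under Assumptions 4.3–4.5 and (S), every minimizer $\hat f$ of $\mathcal L_{\rm CT}$ satisfies*
$$\mathbb E\,W_1\big((\hat f_{N'})_\sharp\gamma,p\big)\lesssim\sqrt d\,Re^{-\underline\beta T/2}+r_n+\frac{d\overline\beta R_0^2T}{\underline\beta^2\varepsilon^2\sqrt M}+\sqrt{d\overline\beta\varepsilon}.$$

This is Theorem 4.2 of [DCWY24], with a factor $R$ removed from the second term and with (S) made explicit. We make no isolation claim for schedules that violate (S). The proof is in Appendix B.

## 5 Proof for Consistency Distillation

### 5.1 Overview of the Argument

Define the *defect* of a score estimator by
$$D(s)=\sum_{k=1}^{N'}W_1\big((G_k)_\sharp\mu_{\tau_k},\,\mu_{\tau_{k-1}}\big).$$
Up to endpoint terms, the error of the distilled model is at most $R\,D(s)$ (Lemma 5.2). The true flow has small defect (Lemma 5.3). Since $D$ depends only on the sample and on $s$, we can select an estimator whose defect is nearly as small. This proves the inequality in (a). Lemma 5.1 supplies the score rate (5), and Lemma 5.4 is needed only for (b).

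### 5.2 The Score Estimation Error

Let $P_u\rho$ be the law of $e^{-u}X+\sqrt{1-e^{-2u}}\,Z$ for $X\sim\rho$, and extend $P_u$ linearly to signed measures. Since $\mathbb E\,w(e^{-u}x+\sqrt{1-e^{-2u}}\,Z)\le(1+d)w(x)$, we have
$$\|P_u\xi\|_w\le(1+d)\|\xi\|_w.\tag{7}$$
Put $h=n^{-2/(d+4)}$ and let $\tilde p=P_h\mu$, a Gaussian kernel density estimate.

**Lemma 5.1.** *There is a constant $C_0=C_0(d,L,\alpha_1,\alpha_2)$ such that $\mathbb E\|\tilde p-p\|_w\le C_0h$ and, for all $q\in\mathcal P$ and $t\le T$,*
$$\|\nabla\log q_t-\nabla\log p_t\|_{L^2(p_t)}^2\le C_0\|q-p\|_w .$$

*Proof.* Constants $C$ depend on $d,L,\alpha_1,\alpha_2$. Let $\psi=\nabla\log q_t-\nabla\log p_t$. By (3), the fields $\psi p_t$ and $\psi q_t$ are integrable with integrable divergence, so both divergences integrate to zero. Hence
$$\int|\psi|^2p_t=\int\big(\psi\cdot\nabla\log q_t+\operatorname{div}\psi\big)(p_t-q_t).$$
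The first factor on the right is at most $Cw$ in absolute value, so (7) gives the second claim.

For the first claim, the Fokker–Planck equation reads
$$P_hp-p=\int_0^hP_u\big[\operatorname{div}(xp+\nabla p)\big]\,\mathrm du .$$
By (3) and Assumption 4.2, $|\operatorname{div}(xp+\nabla p)|\le Cwp$. Thus $\|P_hp-p\|_w\le Ch$.

Next, $\tilde p(y)$ is an average of $n$ independent variables in $[0,Ch^{-d/2}]$ with mean $P_hp(y)$. Its variance is at most $Cn^{-1}h^{-d/2}P_hp(y)=Ch^2P_hp(y)$. By Cauchy–Schwarz,
$$\mathbb E\|\tilde p-P_hp\|_w\le Ch\int w\sqrt{P_hp}\le Ch\Big(\int w^{-d}\Big)^{1/2}\Big(\int w^{d+2}P_hp\Big)^{1/2}\le Ch.\qquad\blacksquare$$

### 5.3 Bounding the Consistency Loss

**Lemma 5.2.** *(i) Every $f\in\mathrm{Lip}(R)$, possibly depending on the sample, satisfies*
$$\mathbb E\,W_1\big((f_{N'})_\sharp\gamma,p\big)\lesssim\sqrt d\,Re^{-\underline\beta T/2}+\mathbb E\,\mathcal L_{\rm CT}(f)+\sqrt{d\overline\beta\varepsilon}+r_n .$$
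*(ii) Under Assumption 4.3, every minimizer $\hat f$ of $\mathcal L_{\rm CD}$ satisfies $\mathcal L_{\rm CT}(\hat f)\le R\,D(s)$.*

*Proof.* (i) The triangle inequality gives
$$W_1\big((f_{N'})_\sharp\gamma,p\big)\le R\,W_1(\gamma,\mu_T)+W_1\big((f_{N'})_\sharp\mu_T,\mu_\varepsilon\big)+W_1(\mu_\varepsilon,\mu)+W_1(\mu,p).$$
Let $K=\sqrt d+\int|x|\,\mathrm d\mu$, so that $\mathbb EK\lesssim\sqrt d$. The first term is at most $R\,m(T)K\le Re^{-\underline\beta T/2}K$ by (1). The second is at most $\mathcal L_{\rm CT}(f)$, because $f_0=\mathrm{id}$. The third is at most $\sigma(\varepsilon)K\le(\overline\beta\varepsilon)^{1/2}K$, because $1-m\le\sigma$. The fourth has mean at most $r_n$.

(ii) Since $f_k^*=f_{k-1}^*\circ G_k$, we have $\mathcal L_{\rm CD}(f^*)=0$. Therefore $\mathcal L_{\rm CD}(\hat f)=0$, which means that $(\hat f_k)_\sharp\mu_{\tau_k}=(\hat f_{k-1})_\sharp(G_k)_\sharp\mu_{\tau_k}$ for all $k$. Substitute this into $\mathcal L_{\rm CT}(\hat f)$ and use that $\hat f_{k-1}$ is $R$-Lipschitz. $\blacksquare$

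The next bound does not depend on the Lipschitz constant of the flow. This is why the blocks may have any length.

**Lemma 5.3.** $\mathbb E\,D(\bar s^p)\le2N'r_n$.

*Proof.* For $s=\bar s^p$, the map $G_k$ is deterministic and carries $p_{\tau_k}$ to $p_{\tau_{k-1}}$. With independent $Z^j\sim\gamma$, the points
$$G_k\big(m(\tau_k)x^j+\sigma(\tau_k)Z^j\big),\qquad j=1,\dots,n,$$
are therefore i.i.d. with law $p_{\tau_{k-1}}$. Their empirical measure $\nu$ has conditional mean $(G_k)_\sharp\mu_{\tau_k}$ given the data. By Kantorovich duality, $W_1(\cdot,p_{\tau_{k-1}})$ is a supremum of affine functionals. Jensen's inequality thus gives
$$\mathbb E\,W_1\big((G_k)_\sharp\mu_{\tau_k},p_{\tau_{k-1}}\big)\le\mathbb E\,W_1(\nu,p_{\tau_{k-1}})\le r_n .$$
Also $\mathbb E\,W_1(p_{\tau_{k-1}},\mu_{\tau_{k-1}})\le r_n$ by (1). Add the two bounds and sum over $k$. $\blacksquare$

**Lemma 5.4.** *Under the conditions of Theorem 4.1(b), every $\Lambda$-Lipschitz estimator satisfying (6) has*
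$$\mathbb E\,D(s)\lesssim N'r_n+\frac{\overline\beta\sqrt d\,LT}{\sqrt M}+\frac{\overline\beta T\,\varepsilon_{\rm score}}{\sqrt\varepsilon}.$$

This is the usual error estimate for Euler's method. Appendix A gives the proof.

### 5.4 Completing the Proof of Main Theorem 1

For $\rho\in\mathcal P$, consider the observable criterion
$$J(\rho)=\frac{D(\bar s^\rho)}{N'r_n}+\frac{\|\rho-\tilde p\|_w}{C_0h}.$$
Choose $q\in\mathcal P$ with $J(q)<\inf_{\mathcal P}J+1$. This can be done measurably. Each $J(\rho)$ is a continuous function of the sample, and $C(\mathbb R^{nd})$ is separable and metrizable under locally uniform convergence. So a fixed countable subfamily has the same infimum, and we take its first admissible member.

Lemmas 5.1 and 5.3 give $\mathbb EJ(q)\le\mathbb EJ(p)+1\le4$. Hence
$$\mathbb E\,D(\bar s^q)\le4N'r_n,\qquad \mathbb E\|q-p\|_w\le5C_0h .$$
The first bound and Lemma 5.2 prove (a). The second bound and Lemma 5.1 prove (5), with $\varepsilon_{\rm score}=\sqrt5\,C_0\,n^{-1/(d+4)}$.

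For (b), combine Lemmas 5.2 and 5.4 and use $T\le\sqrt{TN'}$. The estimator $\nabla\log q_t$ qualifies: it is $L$-Lipschitz, and (5) implies (6) when $\varepsilon\le1$. $\blacksquare$

## 6 Conclusion

The distillation rate of [DCWY24] rests on two facts. The distillation loss vanishes at its minimizer. The exact flow sends a noised sample to an i.i.d. sample from an earlier marginal. Together they reduce the theorem to the convergence of an empirical measure. Like the original result, ours is statistical and does not address the cost of computing the estimator or the minimizer.

## A Proof of Lemma 5.4

Put $a=\overline\beta\Delta t/2$. Then $a_i,b_i\le a$ and $a(1+\Lambda)\le\Delta t\le1/M$. Each $g_i$ is thus $(1+1/M)$-Lipschitz, and any composition of at most $M$ steps is $e$-Lipschitz. Replacing $\mu$ by $p$ through (1) and telescoping inside each block gives
$$D(s)\le(e+1)N'\,W_1(\mu,p)+e\sum_{i=1}^NW_1\big((g_i)_\sharp p_{t_i},p_{t_{i-1}}\big).\tag{8}$$

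Write $s_t^*=\nabla\log p_t$ and $v_t(x)=x+s_t^*(x)$. By (3), $d=-\int x\cdot s_0^*\,\mathrm dp\lesssim Ld$, so $L\gtrsim1$. Hence $v_t$ has Lipschitz constant $\lesssim L$, and $\int|v_t|\,\mathrm dp_t\lesssim L\sqrt d$.

Fix $t\in[t_{i-1},t_i]$ and let $c=m(t_i)/m(t)\ge1-1/M$. Take $X\sim p_t$ and $Y=cX+\sqrt{1-c^2}\,Z\sim p_{t_i}$. Differentiating the convolution gives the classical identity $c\,s_{t_i}^*(Y)=\mathbb E[s_t^*(X)\mid Y]$ [Bla65]. Therefore
$$\mathbb E|v_{t_i}(Y)-v_t(Y)|\le(1-c)\,\mathbb E|s_{t_i}^*(Y)|+L\,\mathbb E|X-Y|\lesssim L\sqrt{d/M}.$$
Let $y_t$ solve (2) for $\rho=p$ with $y_{t_i}=Y$. Since $y_t\sim p_t$, we have $\mathbb E|y_t-Y|\lesssim aL\sqrt d\le\sqrt d/M$. It follows that $\mathbb E|v_t(y_t)-v_{t_i}(Y)|\lesssim L\sqrt{d/M}$. Now
$$y_{t_{i-1}}-g_i(Y)=\int_{t_{i-1}}^{t_i}\tfrac{\beta(t)}2\big(v_t(y_t)-v_{t_i}(Y)\big)\mathrm dt+(b_i-a_i)v_{t_i}(Y)+a_i\big(s_{t_i}^*(Y)-s(Y,t_i)\big).$$
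With the sample held fixed, this coupling yields
$$W_1\big((g_i)_\sharp p_{t_i},p_{t_{i-1}}\big)\lesssim aL\sqrt{d/M}+|a_i-b_i|L\sqrt d+a\,\|s(\cdot,t_i)-s_{t_i}^*\|_{L^2(p_{t_i})}.$$
Insert this into (8), take expectations, and use $Na\le\overline\beta T/2$, (S), Cauchy–Schwarz and (6). $\blacksquare$

## B Proof for Consistency Isolation

The third term of Theorem 4.2 carries no factor $R$. The derivation in [DCWY24] produces such a factor and omits it in the last display. To obtain the term as stated, we compare densities, since that comparison survives any subsequent map.

**Lemma B.1.** *Let $|U|\le B$, $0<\lambda<1$ and $\kappa=1/\lambda-1$. Put $V=U+Z$ and $V'=U+\lambda Z$. Then, as measures,*
$$\mathrm{Law}\big(\mathbb E[V'\mid V]\big)\le e^\delta\,\mathrm{Law}(V'),\qquad\delta=\tfrac12\kappa^2(B^2+B^4).$$

*Proof.* Let $\bar u(v)$ and $\Sigma(v)$ be the mean and covariance of $U$ given $V=v$. Then $\operatorname{tr}\Sigma\le B^2$, and differentiating Bayes' formula gives $\nabla\bar u=\Sigma$. The map
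$$H(v)=\mathbb E[V'\mid V=v]=\lambda v+(1-\lambda)\bar u(v)$$
has Jacobian $\lambda(I+\kappa\Sigma)\succeq\lambda I$, so it is a diffeomorphism.

Let $\pi,\pi'$ be the densities of $V,V'$. Since $(H(v)-U)/\lambda=(v-U)-\kappa(U-\bar u)$, Jensen's inequality gives
$$\frac{\lambda^d\pi'(H(v))}{\pi(v)}=\mathbb E\Big[e^{\kappa(v-U)\cdot(U-\bar u)-\kappa^2|U-\bar u|^2/2}\,\Big|\,V=v\Big]\ge e^{-(\kappa+\kappa^2/2)\operatorname{tr}\Sigma}.$$
Also $\log\det(I+\kappa\Sigma)\ge\kappa\operatorname{tr}\Sigma-\frac12\kappa^2\operatorname{tr}(\Sigma^2)$. The terms linear in $\kappa$ cancel, leaving $\pi(v)/\det\nabla H(v)\le e^\delta\pi'(H(v))$. The left side is the density of $H(V)$ at $H(v)$. $\blacksquare$

**Proof of Theorem 4.2.** Put $\zeta=\underline\beta\varepsilon$ and $\eta=d\overline\beta T/(\zeta^2\sqrt M)$. Lemma 5.2(i) uses only moments of $p$, so it applies here. It therefore suffices to find, for each sample, some $f\in\mathrm{Lip}(R)$ with
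$$\mathcal L_{\rm CT}(f)\lesssim\eta+\sqrt{d\overline\beta\varepsilon}.$$
If $\eta>1/4$ or $\zeta>1$, take $f_k=0$ for $k\ge1$. Its loss is at most $R_0+(d\overline\beta\varepsilon)^{1/2}$, which suffices.

Otherwise take $f=f^*$. In this case $\sigma(t)^2\ge\zeta/2$ for $t\ge\varepsilon$, and $a:=\overline\beta\Delta t/2\le\zeta^2/8$. For a fixed step $i$, write $m=m(t_i)$ and $\sigma=\sigma(t_i)$, so that $a/\sigma^2\le1/4$. Let $X\sim\mu$ and $Y=mX+\sigma Z$. Differentiating the Gaussian mixture gives $\nabla\log\mu_{t_i}(Y)=-\mathbb E[Z\mid Y]/\sigma$.

*Step 1: the solver has linear growth.* With $c=a_im^2/\sigma^2\in[0,1]$,
$$g_i(y)=(1-c)y+(c+a_i)\,m\,\mathbb E[X\mid Y=y].$$
So step $i$ increases $\max(|y|,R_0)$ by at most $a_im(t_i)R_0$. Since $b_im(t_i)\le m(t_{i-1})-m(t_i)$, condition (S) gives $\sum_ia_im(t_i)\le2$. Hence $F_i=g_1\circ\cdots\circ g_i$, with $F_0=\mathrm{id}$, satisfies $|F_i(y)|\le|y|+3R_0$. Let $\nu_i=(g_i)_\sharp\mu_{t_i}$. Telescoping and Kantorovich duality give
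$$\mathcal L_{\rm CT}(f^*)\le\sum_{i=1}^NW_1\big((F_{i-1})_\sharp\nu_i,(F_{i-1})_\sharp\mu_{t_{i-1}}\big)\lesssim\sum_{i=1}^N\int(1+|y|)\,\mathrm d|\nu_i-\mu_{t_{i-1}}|.\tag{9}$$

*Step 2: $\nu_i$ is close to a Gaussian mixture.* We have $g_i(Y)=\mathbb E[\tilde Y\mid Y]$, where
$$\tilde Y=(1+a_i)Y-a_iZ/\sigma=\tilde mX+\tilde\sigma Z,\qquad\tilde m=(1+a_i)m,\quad\tilde\sigma=\sigma-a_im^2/\sigma .$$
Let $\tilde\nu_i$ be the law of $\tilde Y$. Apply Lemma B.1 with $U=mX/\sigma$ and $\lambda=1-a_i/((1+a_i)\sigma^2)$, and rescale by $(1+a_i)\sigma$. Here $\kappa\lesssim a/\zeta$ and $B^2\lesssim1/\zeta$, so $\nu_i\le e^\delta\tilde\nu_i$ with $\delta\lesssim a^2/\zeta^4$.

Consequently $\nu_i-\tilde\nu_i\le\delta\nu_i$, and so $|\nu_i-\tilde\nu_i|\le2\delta\nu_i+\tilde\nu_i-\nu_i$. Moreover, $\int w\,\mathrm d\nu_i\le\int w\,\mathrm d\tilde\nu_i\lesssim d$, and
$$\int w\,\mathrm d(\tilde\nu_i-\nu_i)=\mathbb E\big|\tilde Y-\mathbb E[\tilde Y\mid Y]\big|^2\le da^2/\sigma^2 .$$
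Thus $\|\nu_i-\tilde\nu_i\|_w\lesssim da^2/\zeta^4$.

*Step 3: that mixture is close to $\mu_{t_{i-1}}$.* We have $m(t_{i-1})=e^{b_i}m$ and
$$\tilde\sigma^2-\sigma(t_{i-1})^2=m^2(e^{2b_i}-1-2a_i)+a_i^2m^4/\sigma^2 .$$
So both $|\tilde m-m(t_{i-1})|$ and $|\tilde\sigma^2-\sigma(t_{i-1})^2|$ are $\lesssim\xi_i:=|a_i-b_i|+a^2/\zeta$.

For each data point $x$, join the two corresponding mixture components by the path $\mathcal N(m_rx,\theta_rI)$, $0\le r\le1$, with $m_r$ and $\theta_r$ affine in $r$. Along this path $\theta_r\gtrsim\zeta$. At $y=m_rx+\sqrt{\theta_r}\,z$, the $r$-derivative of the log density is
$$\dot m_r\,\frac{x\cdot z}{\sqrt{\theta_r}}+\dot\theta_r\,\frac{|z|^2-d}{2\theta_r}.$$
For $z\sim\gamma$ this has $L^2$ norm $\lesssim\sqrt d\,\xi_i/\zeta$, while $1+|y|$ has $L^2$ norm $\lesssim\sqrt d$. Apply Cauchy–Schwarz, integrate over $r$ and average over $x$ to get
$$\int(1+|y|)\,\mathrm d|\tilde\nu_i-\mu_{t_{i-1}}|\lesssim d\,\xi_i/\zeta .$$

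Finally, insert Steps 2 and 3 into (9). By (S) and $Na^2\le(\overline\beta T)^2/M$,
$$\mathcal L_{\rm CT}(f^*)\lesssim\frac{dNa^2}{\zeta^4}+\frac d\zeta\sum_{i=1}^N|a_i-b_i|\le\eta^2+\eta\le2\eta.\qquad\blacksquare$$
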